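\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,geometry,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcounter{hypH}
\newenvironment{hypH}{\refstepcounter{hypH}\begin{itemize}\item[{\bf H\arabic{hypH}}]}{\end{itemize}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sfM}{\mathsf{M}}
\newcommand{\ps}{\pi_{\star}}
\newcommand{\tp}{\tilde\pi}
\newcommand{\tD}{\tilde\Delta}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Sharp Kullback-Leibler rates for the Bradley-Terry chain in random environment}
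\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Players with i.i.d. hidden strengths stand in a line, and neighbours play one Bradley-Terry game, without ties or home advantage. We determine how fast the law of the outcomes can be learned from $n$ games in Kullback-Leibler risk, over classes of strength distributions that contain a smooth neighbourhood of a positive density. The minimax rate is $\sqrt{\log n}/n$ when the log-strengths lie in a fixed bounded interval, and $(\log n)^{(\tau+1)/(2\tau+1)}/n$ when their tails are of order $\exp(-b|v|^\tau)$. It does not depend on the smoothness of the densities. No posterior distribution concentrates faster uniformly over the class, and some priors depending on $n$ attain this rate. The leading constant is found exactly for the prediction of the next outcome, and within a factor $2$ for posterior distributions.
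\end{abstract}

\section{Introduction}
In the Bradley-Terry model \cite{BT}, a player of log-strength $v$ beats a player of log-strength $v'$ with probability
\begin{equation}\label{eq:BT}
\mathsf{K}(1,v,v')=\frac{\rme^{v}}{\rme^{v}+\rme^{v'}}\,.
\end{equation}
The environment is random when the log-strengths are drawn independently from a distribution $\ps$ \cite{CDL}. Diel, Le Corff and Lerasle \cite{DLL} studied the estimation of $\ps$ from a bounded number of games per player. Their risk $R_{\ps}(\pi)$ is the Kullback-Leibler divergence rate between the laws of the outcomes under $\ps$ and $\pi$, and they bound it by $n^{-1/2}$ times an entropy integral.

Le Corff, Lerasle and Vernet \cite{LLV} gave a Bayesian treatment of the chain in which player $i$ meets player $i+1$, for any outcome kernel bounded away from zero. Their Theorem~3 shows that the posterior concentrates on $\{R_{\ps}\leqslant\bar c\,\varepsilon_n\}$. For $\beta$-H\"older densities, $\varepsilon_n$ can be taken to be $n^{-\beta/(2\beta+1)}$ up to logarithms, and they point out that a margin condition would give $\varepsilon_n^2$. They prove no lower bound.

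This paper finds the limit of such improvements for the kernel \eqref{eq:BT}. The chain behaves like a regular parametric model with $D_n$ parameters, where $D_n$ is explicit and $o(\log n)$. Suppose for instance that the log-strengths range over an interval on which the smallest winning probability is $\nu$. Then
\[
D_n=\frac12\sqrt{\frac{\log n}{\mathsf{G}(1-2\nu)}}\,,
\]
where $\mathsf{G}$ is a ratio of elliptic integrals defined in \eqref{eq:G}. To first order, every estimator has worst-case risk at least $D_n/(2n)$, even if $\ps$ is known to be a small smooth perturbation of the uniform distribution. Conversely, some prior has expected posterior risk at most $D_n/n$ for all $\ps$ on the interval, and the minimax risk for predicting the next game is equivalent to $D_n/(2n)$. Thus neither $\varepsilon_n$ nor $\varepsilon_n^2$ is the optimal rate. We also treat log-strengths with tails $\exp(-b|v|^\tau)$, for which the kernel is not bounded below. The tails do change $D_n$: Gaussian tails give the order $(\log n)^{3/5}$.

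We know of no earlier minimax rate for this problem. The density of the strengths is estimated in \cite{JMS}, but from a growing number of games per player. For nonparametric hidden Markov models, \cite{Leh} proves oracle inequalities for the same kind of risk. For a fixed finite number of hidden states, the minimax prediction risk has order $(\log n)/n$ \cite{HJW}. Nearly parametric rates are familiar for Gaussian mixtures \cite{KG,JPW}, and exact constants are known for analytic signals in white noise \cite{GLT}.

Here the law of the data is a nonlinear function of $\ps$, with a very degenerate derivative. We use the algebra of binary one-dependent processes \cite{BDF} to express this law through the spectrum of an integral operator. The lower bound then comes from the asymptotics of large Jacobian determinants, and the upper bound from a local approximation of the model by a linear space of dimension close to $D_n$.

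Section~\ref{sec:setting} defines the model and the risks. Section~\ref{sec:main} states the results and applies them to two examples. The appendices contain the proofs.

\section{Setting}\label{sec:setting}
Let $\pi$ be a probability measure on $\R$. Under $\bP_\pi$, the variables $(V_i)_{i\in\mathbb{Z}}$ are i.i.d. with law $\pi$. Given them, the outcomes $X_i\in\{0,1\}$ are independent, and $X_i=1$ with probability $\mathsf{K}(1,V_i,V_{i+1})$. Only $X_{1:n}=(X_1,\dots,X_n)$ is observed. The process $X$ is stationary and one-dependent, meaning that $(X_j)_{j<i}$ is independent of $(X_j)_{j>i}$. For a binary word $w$ of length $|w|$, write
\[
P_\pi(w)=\bP_\pi(X_{1:|w|}=w)\,,\qquad g_\pi(w)=P_\pi(w1)/P_\pi(w)\,,
\]
with $P_\pi(\emptyset)=1$. The word made of $k$ ones is $1^k$. The risk used in \cite{LLV} is
\[
R_{\ps}(\pi)=\lim_{k\to\infty}\frac1k\,\E_{\ps}\left[\log\frac{P_{\ps}(X_{1:k})}{P_\pi(X_{1:k})}\right].
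\]
Appendix~\ref{sec:forget} shows that this limit exists and is finite for all $\ps,\pi$.

Let $\Pi$ be a set of probability measures on an interval $\cV$. For a prior $\mu$, the posterior is $\mu(\rmd\pi|X_{1:n})\propto P_\pi(X_{1:n})\mu(\rmd\pi)$. Let $\kl(p,q)$ be the Kullback-Leibler divergence between Bernoulli laws. The best posterior risk and the minimax prediction risk are
\begin{align*}
\mathcal{R}_n(\Pi)&=\inf_{\mu}\sup_{\ps\in\Pi}\E_{\ps}\left[\int R_{\ps}(\pi)\,\mu(\rmd\pi|X_{1:n})\right],\\
\mathcal{P}_n(\Pi)&=\inf_{\hat p}\sup_{\ps\in\Pi}\E_{\ps}\left[\kl\big(g_{\ps}(X_{1:n}),\hat p(X_{1:n})\big)\right],
\end{align*}
where $\hat p$ ranges over all maps from $\{0,1\}^n$ to $[0,1]$.

Since $\pi$ denotes a distribution, the number $3.1415\ldots$ is written $\varpi$. The Gr\"otzsch modulus is
\begin{equation}\label{eq:G}
\mathsf{G}(x)=\frac{\varpi}{2}\,\frac{\mathcal{K}(\sqrt{1-x^2})}{\mathcal{K}(x)}\,,\qquad\text{where}\quad
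\mathcal{K}(x)=\int_0^1\frac{\rmd t}{\sqrt{(1-t^2)(1-x^2t^2)}}\,.
\end{equation}

\section{Optimal concentration rates}\label{sec:main}
\subsection{Main results}
Fix a reference distribution $\pi_0$ with a continuous positive density $f_0$ on $\cV$. We work under one of two alternative assumptions, each of which defines constants $s\in(1,2]$ and $\kappa>0$.
\begin{hypH}\label{H:bounded}
$\cV=[-A,A]$ for some $A>0$. In this case, $s=2$ and $\kappa=\mathsf{G}(\tanh A)$.
\end{hypH}
\begin{hypH}\label{H:tail}
$\cV=\R$, and there are $b,\tau>0$ such that $\log f_0(v)\sim-b|v|^\tau$ as $|v|\to\infty$ and, for all $b'<b$, $\sup_{\pi\in\Pi}\int\rme^{b'|v|^\tau}\pi(\rmd v)<\infty$. In this case,
\[
s=\frac{2\tau+1}{\tau+1}\,,\qquad
\kappa=\frac{b^{1/(\tau+1)}}{s}\left(\frac{\varpi^2(\tau+1)}{2\tau}\right)^{\tau/(\tau+1)}.
\]
\end{hypH}
The effective dimension is
\[
D_n=\left(\frac{\log n}{4\kappa}\right)^{1/s}.
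\]
The lower bound also needs $\Pi$ to contain a neighbourhood of $\pi_0$, which may be arbitrarily small and smooth.
\begin{hypH}\label{H:ball}
For some integer $\beta\geqslant0$ and some $r_0\in(0,1)$, $\Pi$ contains $(1+h)\pi_0$ for every $h\in C^\beta(\cV)$ with $\int h\,\rmd\pi_0=0$ and $\|h\|_{C^\beta}=\max_{j\leqslant\beta}\|h^{(j)}\|_\infty\leqslant r_0$.
\end{hypH}

Two propositions explain where $D_n$ comes from. Let
\[
S(v,v')=\frac{1}{2\cosh((v-v')/2)}=\langle\xi_v,\xi_{v'}\rangle_{\mathrm{L}^2(0,\infty)}\,,\qquad \xi_v(t)=\exp(v/2-t\rme^v)\,.
\]
The operator with kernel $S$ on $\mathrm{L}^2(\pi)$ is nonnegative and has trace $1/2$. Denote its eigenvalues by $\lambda_1(\pi)\geqslant\lambda_2(\pi)\geqslant\dots$ and set
\[
t_k(\pi)=\sum_j\lambda_j(\pi)^k\,,\qquad
\Delta_\pi(z)=\prod_j(1+\lambda_j(\pi)z)=\sum_{k\geqslant0}e_k(\pi)z^k\,.
\]
\begin{proposition}\label{prop:spec}
For every probability measure $\pi$ on $\R$,
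\begin{equation}\label{eq:H}
H_\pi(z):=1+\sum_{k\geqslant0}P_\pi(1^k)z^{k+1}
=\exp\Big(2\sum_{k\ \mathrm{odd}}\frac{t_k(\pi)}{k}z^k\Big)=\frac{\Delta_\pi(z)}{\Delta_\pi(-z)}\,.
\end{equation}
Moreover, $X$ has the same law as the outcomes of the following \emph{label model}. The players receive i.i.d. labels $L_i$ with $\bP(L_i=j)=2\lambda_j(\pi)$. The smaller label wins, and a fair coin decides between equal labels.
\end{proposition}
\begin{proof}
See Appendix~\ref{sec:spec}.
\end{proof}

For $v\in\cV$, let $I_v=\cV\cap[v-1/2,v+1/2]$ and $\omega(v)=\min_{I_v}f_0$.
\begin{proposition}\label{prop:decay}
Assume H\ref{H:bounded} or H\ref{H:tail}. Then $\sup_{\pi\in\Pi}e_k(\pi)\leqslant\rme^{-(\kappa+o(1))k^s}$ as $k\to\infty$. In addition, there are distinct points $v_1,v_2,\ldots$ of $\cV$ such that $\omega(v_1)=\max\omega$ and
\[
B_k:=\omega(v_1)\cdots\omega(v_k)\det[S(v_i,v_j)]_{i,j\leqslant k}\geqslant\rme^{-(\kappa+o(1))k^s}\,.
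\]
\end{proposition}
\begin{proof}
See Appendix~\ref{sec:decay}.
\end{proof}

The law of $X$ sees $\Delta_\pi$ only through the ratio in \eqref{eq:H}. The proofs show that, as a result, its $k$-th degree of freedom has size about $\rme^{-2\kappa k^s}$, the square of the bound on $e_k$. This size equals $n^{-1/2}$ at $k=D_n$.

\begin{theorem}\label{th:lower}
Assume H\ref{H:bounded} or H\ref{H:tail}, and assume H\ref{H:ball}. For every $\eta>0$ there is $M<\infty$ such that, for all large $n$, every possibly randomized estimator $\hat\pi$ with values in the probability measures on $\R$ satisfies
\[
\sup_{\ps\in\Pi}\E_{\ps}\left[\min\Big(R_{\ps}(\hat\pi),\frac{MD_n}{n}\Big)\right]\geqslant(1-\eta)\frac{D_n}{2n}\,.
\]
In particular, for every sequence of priors $(\mu_n)$ and every $\bar c<1/2$,
\begin{equation}\label{eq:noconc}
\liminf_{n\to\infty}\ \sup_{\ps\in\Pi}\E_{\ps}\left[\mu_n\big(R_{\ps}(\pi)>\bar cD_n/n\,\big|\,X_{1:n}\big)\right]>0\,.
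\end{equation}
Furthermore, $\mathcal{P}_n(\Pi)\geqslant(1-o(1))D_n/(2n)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:lower}.
\end{proof}

\begin{theorem}\label{th:upper}
Assume H\ref{H:bounded} or H\ref{H:tail}. Then
\[
\mathcal{R}_n(\Pi)\leqslant(1+o(1))\frac{D_n}{n}\qquad\text{and}\qquad
\mathcal{P}_n(\Pi)\leqslant(1+o(1))\frac{D_n}{2n}\,.
\]
The first bound is achieved by priors $\mu_n$ supported on finite subsets of $\Pi$.
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:upper}.
\end{proof}

By Markov's inequality, the posteriors of Theorem~\ref{th:upper} concentrate on $\{R_{\ps}\leqslant M_nD_n/n\}$, uniformly over $\Pi$, for any $M_n\to\infty$. Under the assumptions of Theorem~\ref{th:lower}, $D_n/n$ is therefore the optimal uniform concentration rate, and
\begin{equation}\label{eq:summary}
\mathcal{P}_n(\Pi)\sim\frac{D_n}{2n}\,,\qquad
1-o(1)\leqslant\frac{\mathcal{R}_n(\Pi)}{\mathcal{P}_n(\Pi)}\leqslant2+o(1)\,.
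\end{equation}
We do not close the factor $2$ for $\mathcal{R}_n$. The priors $\mu_n$ come from a minimax inequality and are not explicit, and we do not claim that the Dirichlet process mixtures of \cite{LLV} reach the optimal rate. Note also that a small risk is a statement about the law of the outcomes, which depends on $\ps$ only through its spectrum.

\subsection{Examples of classes}
\paragraph{Bounded strengths}
On $\cV=[-A,A]$, the kernel satisfies the minorization assumed in \cite{LLV} with $\nu=(1+\rme^{2A})^{-1}$.
\begin{corollary}
Let $\beta\geqslant0$ be an integer and $r_0>0$. Let $\Pi$ be any set of probability measures on $[-A,A]$ containing all densities $f$ with $\|f-1/(2A)\|_{C^\beta}\leqslant r_0$. Then \eqref{eq:summary} holds, and
\[
\mathcal{P}_n(\Pi)\sim\frac{1}{4n}\sqrt{\frac{\log n}{\mathsf{G}(1-2\nu)}}\,.
\]
\end{corollary}
\begin{proof}
H\ref{H:bounded} and H\ref{H:ball} hold with $\pi_0$ uniform, and $\tanh A=1-2\nu$.
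\end{proof}

\paragraph{Gaussian tails}
\begin{corollary}
Let $f_0$ be the centered Gaussian density with variance $\sigma^2$, let $M>1$, and let $\Pi$ be the set of densities $f\leqslant Mf_0$. Then \eqref{eq:summary} holds, and
\[
\mathcal{P}_n(\Pi)\sim\frac1{2n}\left(\frac{32\sigma^2}{9\varpi^4}\right)^{1/5}\left(\frac{5\log n}{12}\right)^{3/5}.
\]
\end{corollary}
\begin{proof}
H\ref{H:tail} holds with $\tau=2$ and $b=1/(2\sigma^2)$, and H\ref{H:ball} holds with $r_0<\min(1,M-1)$.
\end{proof}

\appendix

\section{Proofs of Propositions~\ref{prop:spec} and~\ref{prop:decay}}
\subsection{Proof of Proposition~\ref{prop:spec}}\label{sec:spec}
The first step is a weighted form of a classical identity for counting words \cite{CSV}. The label model is the signed-alphabet model behind enriched $P$-partitions \cite{Ste}.

Consider a chain with i.i.d. hidden states of law $\pi$ and any measurable winning probability $\mathsf{k}$ such that $\mathsf{k}(v,v')+\mathsf{k}(v',v)=1$. Suppose first that $\pi$ has finite support, and let $K$ be the operator with kernel $\mathsf{k}$ on $\mathrm{L}^2(\pi)$. Then $K+K^*$ is the projection on the constants, and $P_\pi(1^k)=\langle1,K^k1\rangle$. The formula for the determinant of a rank-one perturbation gives
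\[
\det(I+zK^*)=\det(I-zK)\big(1+z\langle1,(I-zK)^{-1}1\rangle\big)=\det(I-zK)H_\pi(z)\,.
\]
Hence $\log H_\pi(z)=2\sum_{k\text{ odd}}\tilde t_kz^k/k$, where
\[
\tilde t_k=\int\mathsf{k}(v_1,v_2)\mathsf{k}(v_2,v_3)\cdots\mathsf{k}(v_k,v_1)\,\rmd\pi^{\otimes k}\,.
\]
Each coefficient of this identity is a polynomial relation between integrals of bounded functions. It extends to every $\pi$ by applying it to empirical measures and using the law of large numbers for $V$-statistics.

For \eqref{eq:BT}, $\mathsf{k}(v,v')=\rme^{(v-v')/2}S(v,v')$. The exponentials cancel around a cycle, so $\tilde t_k=t_k(\pi)$, which proves \eqref{eq:H}. In the label model, only cycles of equal labels contribute, so $\tilde t_k=\sum_j(2\lambda_j)^k2^{-k}=t_k(\pi)$ again. The two models thus have the same probabilities $P(1^k)$. By stationarity and one-dependence, these determine the expectation of every finite product of the $X_i$, and hence the law of $X$.

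\subsection{Proof of Proposition~\ref{prop:decay}}\label{sec:decay}
Eigenvalue asymptotics of this type go back to Widom \cite{Wid}. We prove the uniform form needed here. Let $\phi(x)=\log\coth(|x|/2)$. Fredholm's expansion and Cauchy's determinant formula give
\begin{equation}\label{eq:ek}
e_k(\pi)=\frac1{k!}\int\det[S(x_i,x_j)]_{i,j\leqslant k}\,\pi^{\otimes k}(\rmd x)\,,\qquad
\det[S(x_i,x_j)]=2^{-k}\rme^{-\sum_{i\neq j}\phi(x_i-x_j)}\,.
\end{equation}
For a weight $\psi$, put $E_k(\psi)=\sup_{x\in\cV^k}\psi(x_1)\cdots\psi(x_k)\det[S(x_i,x_j)]$.

\paragraph{Under H\ref{H:bounded}}
The points $z_i=\tanh((x_i+A)/2)$ range over $[0,\tanh A]$, and $\rme^{-\phi(x_i-x_j)}=|z_i-z_j|/(1-z_iz_j)$. For $0<a<1$,
\[
\lim_{k\to\infty}\ \max_{z\in[0,a]^k}\ \prod_{i\ne j}\left(\frac{|z_i-z_j|}{1-z_iz_j}\right)^{1/(k(k-1))}=\rme^{-\mathsf{G}(a)}\,.
\]
This is the classical value of the hyperbolic transfinite diameter of $[0,a]$. It equals the inner radius of the annulus $\{q<|z|<1\}$ conformally equivalent to the unit disc slit along $[0,a]$; see \cite{Tsu,DP}, and \cite[Chapter~II]{LV} for the modulus. Therefore $\log E_k(1)\sim-\kappa k^2$. Also $e_k(\pi)\leqslant E_k(1)$ and $E_k(\omega)\geqslant(\min f_0)^kE_k(1)$.

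\paragraph{Under H\ref{H:tail}}
We show that the minimum over $\R^k$ of
\[
\mathcal{E}(x)=\sum_{i\neq j}\phi(x_i-x_j)+b\sum_i|x_i|^\tau
\]
is equivalent to $\kappa k^s$. Note that $\phi(x)=2\sum_{l\text{ odd}}\rme^{-l|x|}/l$, so $\int\phi=\varpi^2/2$. Set $\Lambda=s\kappa k^{s-1}$ and $\varrho(x)=(\Lambda-b|x|^\tau)_+/\varpi^2$. Direct integration gives
\[
\int\varrho=k\,,\qquad
\frac{\varpi^2}{2}\int\varrho^2+b\int|x|^\tau\varrho=k\Lambda-\frac{\varpi^2}{2}\int\varrho^2=\frac{k\Lambda}{s}=\kappa k^s\,.
\]
Drawing the $x_i$ independently from $\varrho/k$ and using Young's inequality shows that $\min\mathcal{E}\leqslant\kappa k^s$.

Conversely, let $\phi_q\leqslant\phi$ be the $q$-th partial sum of the series, and let $\alpha_q=\int\phi_q/\int\phi$. Since $\phi_q$ is positive definite, the $\phi_q$-energy of $\sum_i\delta_{x_i}-\varrho$ is nonnegative. Hence
\[
\mathcal{E}(x)\geqslant\sum_i\big(2\phi_q*\varrho(x_i)+b|x_i|^\tau\big)-\frac{\varpi^2}2\int\varrho^2-k\phi_q(0)\,.
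\]
The function $\varrho/\Lambda$ is a fixed uniformly continuous function dilated by a factor tending to infinity. So $2\phi_q*\varrho=\alpha_q\varpi^2\varrho+o(\Lambda)$ uniformly, and each term of the sum is at least $(\alpha_q-o(1))\Lambda$. Letting $k$ and then $q$ tend to infinity proves the claim. Thus $\log E_k(\rme^{-b|\cdot|^\tau})\sim-\kappa k^s$.

For $0<b'<b<b''$, there are constants $c,C>0$ such that
\[
\sup_{\pi\in\Pi}e_k(\pi)\leqslant C^kE_k(\rme^{-b'|\cdot|^\tau})\,,\qquad E_k(\omega)\geqslant c^kE_k(\rme^{-b''|\cdot|^\tau})\,,
\]
and $\kappa$ is continuous in $b$. Under either assumption, we have now proved the bound on $e_k$ and the bound $E_k(\omega)\geqslant\rme^{-(\kappa+o(1))k^s}$.

\paragraph{Choice of the points}
We use greedy volume maximization, as in \cite{CM}. Choose $v_i$ to maximize the distance from $\sqrt{\omega(v)}\,\xi_v$ to the span of $\xi_{v_1},\dots,\xi_{v_{i-1}}$, and call this distance $d_i$. Then $d_1\geqslant d_2\geqslant\dots>0$ and $B_k=(d_1\cdots d_k)^2$.

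Every vector $\sqrt{\omega(v)}\,\xi_v$ is the sum of its components along the first $k-1$ Gram-Schmidt directions, of norms at most $d_1,\dots,d_{k-1}$, and a remainder of norm at most $d_k$. The exterior product of $k$ such vectors expands into $k^k$ terms, each of norm at most $d_1\cdots d_k$. Hence $E_k(\omega)\leqslant k^{2k}B_k$. This is enough because $s>1$.

\section{Forgetting and perturbation of the predictive probabilities}\label{sec:forget}
The next lemma is a Doeblin argument, as in \cite{DMR,LLV}. Running it in the label model removes the need for a lower bound on the kernel. Let $N(w)$ be the number of occurrences of $01$ in $w$.

\begin{lemma}\label{lem:forget}
For every $\pi$, all words $w,w'$, all $k\geqslant1$ and all $c\in(0,1)$, with $\lambda_1=\lambda_1(\pi)$,
\begin{gather*}
\lambda_1\leqslant g_\pi(w)\leqslant1-\lambda_1\,,\qquad |g_\pi(w'w)-g_\pi(w)|\leqslant(1-\lambda_1/2)^{N(w)}\,,\\
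\E_\pi\big[(1-c)^{N(X_{1:k})}\big]\leqslant(1-c/4)^{\lfloor k/3\rfloor}\,.
\end{gather*}
\end{lemma}
\begin{proof}
A new player has label $1$ with probability $2\lambda_1$, and then wins with probability at least $1/2$. So $1-g_\pi\geqslant\lambda_1$. Changing $V$ into $-V$ exchanges the letters $0$ and $1$ and preserves the spectrum, so $g_\pi\geqslant\lambda_1$ too.

Given $X_{1:k}=w$, the labels $L_{1:k+1}$ form a Markov chain, and conditioning on earlier outcomes changes only its initial law. Suppose that $01$ occurs at positions $i,i+1$. The probability of moving from $L_i=j$ to $L_{i+2}=j'$ is then proportional to a function of $j'$ times
\[
\bP(X_i=0,X_{i+1}=1\,|\,L_i=j,L_{i+2}=j')\in[\lambda_1/2,1]\,,
\]
where the lower bound comes from the event $L_{i+1}=1$. This transition contracts total variation by the factor $1-\lambda_1/2$. Occurrences of $01$ do not overlap, which gives the second bound.

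Finally, $P_\pi(11)=1/6+2t_3/3\leqslant1/4$ by \eqref{eq:H}, so $P_\pi(01)\geqslant1/4$. The third bound follows because the pairs $(X_{3i+1},X_{3i+2})$ are independent.
\end{proof}

From now on, H\ref{H:bounded} or H\ref{H:tail} holds, $n$ is large, and
\[
D=D_n\,,\qquad m=\lceil\log^2n\rceil\,,\qquad Y_i=X_{i-m:i-1}\,.
\]
We often use that $D\to\infty$, $D\log m=o(\log n)$ and $D\log n=o(m)$. The positive constants $c,C$ may change from line to line and do not depend on $n$. All error terms are uniform over the distributions, directions and words considered. Since $\Pi$ is tight and $\lambda_1(\pi)\geqslant\int S\,\rmd\pi^{\otimes2}$,
\[
c_0:=\inf_{\pi\in\Pi}\lambda_1(\pi)>0\,.
\]

For functions $f$ and $g$ on $\{0,1\}^m$, with $0\leqslant g\leqslant1$, define
\[
\|f\|_\pi^2=\sum_{|w|=m}\frac{P_\pi(w)f(w)^2}{g_\pi(w)(1-g_\pi(w))}\,,\qquad
R^m_\pi(g)=\sum_{|w|=m}P_\pi(w)\,\kl(g_\pi(w),g(w))\,.
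\]
The function $\kl$ is Lipschitz on compact subsets of $(0,1)^2$. By Lemma~\ref{lem:forget} and stationarity, the sequence $\E_{\ps}[\kl(g_{\ps}(X_{1:k}),g_\pi(X_{1:k}))]$ therefore converges geometrically. By the chain rule, its limit is $R_{\ps}(\pi)$. When $\lambda_1(\ps)$ and $\lambda_1(\pi)$ are bounded below, this gives
\begin{equation}\label{eq:Rm}
R_{\ps}(\pi)=R^m_{\ps}(g_\pi)+O(\rme^{-cm})\,.
\end{equation}
Suppose that $\tp\in\Pi$, that $P_\pi/P_{\tp}=1+o(1)$ on words of length at most $m+1$, and that $\|g-g_{\tp}\|_\infty=o(1)$. Then Taylor's formula gives
\begin{equation}\label{eq:quad}
R^m_\pi(g)=(1/2+o(1))\|g-g_\pi\|_{\tp}^2\,.
\end{equation}

For $\tp\in\Pi$, let $|\gamma|_{\tp}$ be the supremum of $|\gamma(z)|$ on the disc $|z|\leqslant(1-1/m)/\lambda_1(\tp)$. It is taken to be infinite if $\gamma$ is not holomorphic there. The inequality $1-xy\geqslant(1-y)^x$ on $[0,1]^2$ shows that, for every $\pi$,
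\begin{equation}\label{eq:Dlow}
|\Delta_\pi(z)|\geqslant(1-\lambda_1|z|)^{1/(2\lambda_1)}\qquad\text{if }|z|<1/\lambda_1\,.
\end{equation}

\begin{lemma}\label{lem:pert}
For every $\tp\in\Pi$, there is a linear map $\cT_{\tp}$ from real power series to functions on $\{0,1\}^m$, involving only finitely many coefficients, with the following properties.
\begin{enumerate}
\item[(i)] $\|\cT_{\tp}\gamma\|_\infty\leqslant Cm^2|\gamma|_{\tp}$.
\item[(ii)] If $\gamma=H_\pi/H_{\tp}-1$ and $\epsilon=m^2|\gamma|_{\tp}\leqslant c$, then
\[
\max_{|w|\leqslant m+1}\left|\frac{P_\pi(w)}{P_{\tp}(w)}-1\right|\leqslant C\epsilon\,,\qquad
\|g_\pi-g_{\tp}-\cT_{\tp}\gamma\|_\infty\leqslant C\epsilon^2\,.
\]
\item[(iii)] Derivatives at $\tp$ along a line segment of distributions satisfy $\partial g=\cT_{\tp}(\partial\log H)$.
\end{enumerate}
\end{lemma}
\begin{proof}
View words as monomials in two noncommuting letters $x_0,x_1$, and put $z=x_1-x_0$. Define the formal series
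\[
\Phi_\pi=\sum_wP_\pi(w)w=\sum_{k\geqslant0}\E_\pi\big[(x_0+X_1z)\cdots(x_0+X_kz)\big]\,,\qquad U_\pi=\sum_{k\geqslant0}P_\pi(1^k)z^k\,.
\]
Expand the product and split it at the first, or at the last, factor $x_0$. One-dependence gives
\[
\Phi_\pi=U_\pi(1+x_0\Phi_\pi)=(1+\Phi_\pi x_0)U_\pi\,.
\]
As $H_\pi=1+zU_\pi$, it follows that $1+x_1\Phi_\pi=H_\pi(1+x_0\Phi_\pi)$. With $\gamma=H_\pi/H_{\tp}-1=\sum_{k\geqslant1}\gamma_kz^k$, we obtain
\[
\Phi_\pi-\Phi_{\tp}=(1+\Phi_\pi x_0)(U_\pi-U_{\tp})(1+x_0\Phi_{\tp})=(1+\Phi_\pi x_0)\,\frac{\gamma(z)}{z}\,(1+x_1\Phi_{\tp})\,.
\]
Let $P^-_\pi(w)$ and $P^+_\pi(w)$ be the coefficients of $w$ in $1+\Phi_\pi x_0$ and in $1+x_1\Phi_\pi$. Let $|w|_0$ count the zeros of $w$. Then
\begin{equation}\label{eq:duhamel}
P_\pi(w)-P_{\tp}(w)=\sum_{w=w_1w_2w_3}(-1)^{|w_2|_0}\,\gamma_{|w_2|+1}\,P_\pi^-(w_1)P_{\tp}^+(w_3)\,.
\end{equation}

In the label model of $\tp$, consider the event that the $|w_2|+1$ players of the middle block all have label $1$. Their mutual games are fair, and each of the two outer games is won by the block with probability at least $1/2$, whatever the other labels are. Hence
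\[
P_{\tp}(w_1w_2w_3)\geqslant\tfrac12\lambda_1(\tp)^{|w_2|+1}P_{\tp}^-(w_1)P_{\tp}^+(w_3)\,.
\]
For any series $\gamma$, Cauchy's estimate gives $|\gamma_k|\leqslant C\lambda_1(\tp)^k|\gamma|_{\tp}$ for $k\leqslant m+2$. Therefore, for $|w|\leqslant m+1$,
\begin{equation}\label{eq:abs}
\sum_{w=w_1w_2w_3}|\gamma_{|w_2|+1}|\,P_{\tp}^-(w_1)P_{\tp}^+(w_3)\leqslant Cm^2|\gamma|_{\tp}\,P_{\tp}(w)\,.
\end{equation}

Define $\mathcal{L}\gamma(w)$ by replacing $P^-_\pi$ with $P_{\tp}^-$ on the right of \eqref{eq:duhamel} and dividing by $P_{\tp}(w)$. Set
\[
\cT_{\tp}\gamma(w)=g_{\tp}(w)\big(\mathcal{L}\gamma(w1)-\mathcal{L}\gamma(w)\big)\,.
\]
Then (i) follows from \eqref{eq:abs}, and (iii) follows by differentiating \eqref{eq:duhamel}. Let $\delta$ be the maximum in (ii). By \eqref{eq:duhamel} and \eqref{eq:abs}, $\delta\leqslant C\epsilon(1+\delta)$ and $|P_\pi/P_{\tp}-1-\mathcal{L}\gamma|\leqslant C\epsilon\delta$. The first inequality gives $\delta\leqslant C\epsilon$. Applying the second to $w$ and $w1$ completes the proof of (ii).
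\end{proof}

\section{Proof of Theorem~\ref{th:lower}}\label{sec:lower}
We construct a submodel of dimension close to $D$ that is almost flat at scale $n^{-1/2}$, and apply the van Trees inequality to it. Let
\[
\cB=\Big\{h\in C^\beta(\cV):\ \int h\,\rmd\pi_0=0,\ \|h\|_{C^\beta}\leqslant m^{-2}\Big\}\,.
\]
By H\ref{H:ball}, $\pi_h=(1+h)\pi_0$ belongs to $\Pi$ for all $h\in3\cB$. We write the index $h$ for $\pi_h$, $\partial_u$ for the derivative with respect to $h$ in the direction $u$, and $\|\cdot\|$ for the Euclidean norm $\|\cdot\|_{\pi_0}$. Since $P_h(w)$ is the integral of a positive function against $\pi_h^{\otimes(|w|+1)}$,
\begin{equation}\label{eq:ratio}
P_h(w)/P_0(w)=1+O(1/m)\qquad\text{for }h\in3\cB,\ |w|\leqslant2m+1\,.
\end{equation}

\subsection{Fisher information}
\begin{lemma}\label{lem:fisher}
Let $h\in2\cB$ and $u\in n\cB$. The Fisher information of $X_{1:n}$ at $h$ in the direction $u$ is at most $(1+o(1))n\|\partial_ug_h\|^2+\rme^{-cm}$. Moreover, for $j\leqslant m$, there is a function $\chi_{j,h}$ on $\{0,1\}^m$, not depending on $u$, such that
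\[
\|\chi_{j,h}\|\leqslant Cm\,,\qquad\partial_uP_h(1^j)=\langle\chi_{j,h},\partial_ug_h\rangle+O(\rme^{-cm})\,.
\]
\end{lemma}
\begin{proof}
By homogeneity, we may assume $u\in\cB$. For $|w'w|\leqslant n$ and $|t|\leqslant1$, set $f(t)=g_{h+tu}(w'w)-g_{h+tu}(w)$. Lemma~\ref{lem:forget} gives $|f|\leqslant\delta:=(1-c_0/2)^{N(w)}$. For words of length at most $n+1$, we have $|\partial_t^lP_{h+tu}|\leqslant(n+2)^lP_{h+tu}$, so $|f''|\leqslant Cn^2$. Taylor's formula at $t=\sqrt\delta$ yields $|f'(0)|\leqslant Cn^2\sqrt\delta$.

The score of $X_{1:k}$ is the martingale $\sum_{i\leqslant k}\zeta_i$, where
\[
\zeta_i=\frac{(X_i-g_h)\,\partial_ug_h}{g_h(1-g_h)}
\]
and the functions are evaluated at $X_{1:i-1}$. Let $\bar\zeta_i$ be the same expression evaluated at $Y_i$. The preceding bounds and the last part of Lemma~\ref{lem:forget} give $\E_h[(\zeta_i-\bar\zeta_i)^2]\leqslant\rme^{-cm}$ for $m<i\leqslant n$. By \eqref{eq:ratio}, $\E_h[\bar\zeta_i^2]=(1+o(1))\|\partial_ug_h\|^2$.

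The block $X_{1:2m+1}$ contains two independent copies of $X_{1:m}$, so it carries at least twice their information. Hence $\sum_{i\leqslant m}\E_h[\zeta_i^2]\leqslant\sum_{i=m+1}^{2m+1}\E_h[\zeta_i^2]$, and the first claim follows.

The event $G=\{X_{m+2:m+1+j}=1^j\}$ is independent of $X_{1:m}$. Therefore
\[
\partial_uP_h(1^j)=\sum_{i\leqslant2m+1}\E_h[\one_G\zeta_i]=\sum_{i=m+1}^{2m+1}\E_h[\one_G\bar\zeta_i]+O(\rme^{-cm})\,.
\]
The last sum is a linear form in $\partial_ug_h$ of norm at most $Cm$.
\end{proof}

\subsection{Volumes in the tangent spaces}
Define the function $\sfM_hu=(P_h/P_0)^2\,\partial_ug_h$ on $\{0,1\}^m$. It is linear in $u$, and polynomial in $h$ of degree at most $2m+2$. By \eqref{eq:ratio},
\begin{equation}\label{eq:Mg}
\|\sfM_hu-\partial_ug_h\|\leqslant(C/m)\|\sfM_hu\|\qquad\text{for }h\in2\cB\,.
\end{equation}
Consider the maximal volumes
\[
J_k=\sup\big\{\|\sfM_hu_1\wedge\dots\wedge\sfM_hu_k\|:\ h,u_1,\dots,u_k\in\cB\big\}\,.
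\]

\begin{lemma}\label{lem:vol}
For fixed $x\in(0,1)$ and $k=\lfloor xD\rfloor$,
\[
\log J_k\sim-\frac{2\kappa k^{s+1}}{s+1}\sim-\frac{x^{s+1}}{2(s+1)}\,D\log n\,.
\]
\end{lemma}
\begin{proof}
Factors $m^{Ck^2}$ are negligible because $k^2\log m=o(k^{s+1})$. Additive errors $\rme^{-cm}$ are negligible because $k^{s+1}=o(m)$.

\emph{Upper bound.} By \eqref{eq:H}, $\partial_u\log H_h(z)=W(z)/(\Delta_h(z)\Delta_h(-z))$, where
\[
W(z)=\partial_u\Delta_h(z)\,\Delta_h(-z)-\partial_u\Delta_h(-z)\,\Delta_h(z)
\]
is odd. By \eqref{eq:ek}, $|\partial_ue_j|\leqslant je_j$. Fix $\epsilon\in(0,\kappa/2)$. Proposition~\ref{prop:decay} and the convexity of $t\mapsto t^s$ bound the coefficients of $W$:
\[
|W_{2j+1}|\leqslant C_\epsilon\rme^{-(2\kappa-\epsilon)j^s}\,.
\]
By Lemma~\ref{lem:pert} and \eqref{eq:Dlow}, $\sfM_hu=\sum_{j\geqslant0}W_{2j+1}\varphi_j$, where $\varphi_j$ does not depend on $u$ and $\|\varphi_j\|\leqslant m^CC^j$. Only distinct indices contribute to an exterior product, so
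\[
J_k\leqslant(C_\epsilon m^C)^k\sum_{j_1,\dots,j_k\text{ distinct}}\rme^{-(2\kappa-2\epsilon)\sum_lj_l^s}
\leqslant(C'_\epsilon m^C)^k\,\rme^{-(2\kappa-3\epsilon)\sum_{j<k}j^s}\,.
\]
Since $\epsilon$ is arbitrary, this proves the upper bound.

\emph{Lower bound, step 1: atomic perturbations.} Extend $t_j$ to finite signed measures $\sigma$ by
\[
t_j(\sigma)=\int S(x_1,x_2)\cdots S(x_j,x_1)\,\sigma^{\otimes j}(\rmd x)\,.
\]
Let $p=k+1$, take the points of Proposition~\ref{prop:decay}, and write $\omega_i=\omega(v_i)$. For $y\in\R^p$, set
\[
\mathcal{J}(y)=\det\Big[\frac{\partial}{\partial y_i}\,t_{2j-1}\Big(\pi_0+\sum_{l\leqslant p}y_l\omega_l\delta_{v_l}\Big)\Big]_{i,j\leqslant p}\,.
\]
This polynomial has degree at most $p(p-1)$. Its homogeneous part of that degree is obtained by deleting $\pi_0$.

To find a monomial of this part, delete $\pi_0$, keep $p$ fixed, and take $y_i>0$ with all ratios $y_{i+1}/y_i$ tending to $0$. Then \eqref{eq:ek} gives $e_j\sim B_jy_1\cdots y_j$ and $\partial\log e_j/\partial\log y_i\to\one_{i\leqslant j}$. Hence
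\[
\det\frac{\partial(e_1,\dots,e_p)}{\partial(y_1,\dots,y_p)}\sim\frac{e_1\cdots e_p}{y_1\cdots y_p}=B_p\,e_1\cdots e_{p-1}\,.
\]
Since $\lambda_1\cdots\lambda_j\leqslant e_j\leqslant2^p\lambda_1\cdots\lambda_j$, we also have $\lambda_{j+1}/\lambda_j\to0$, and so $e_j\sim\lambda_1\cdots\lambda_j$. A quotient of two Vandermonde determinants gives
\[
\left|\det\frac{\partial(t_1,t_3,\dots,t_{2p-1})}{\partial(e_1,\dots,e_p)}\right|=(2p-1)!!\prod_{i<j}(\lambda_i+\lambda_j)\sim(2p-1)!!\,e_1\cdots e_{p-1}\,.
\]
It follows that $\mathcal{J}$ contains the monomial $\pm(2p-1)!!\,B_p\prod_{j<p}(B_jy_1\cdots y_j)^2$.

If a polynomial $Q$ of degree $d$ is bounded by $1$ on $[-\delta,\delta]^p$, its coefficients of degree $d$ are at most $(5/\delta)^d$ in absolute value. Indeed, Bernstein's growth inequality applied to $t\mapsto Q(\Re z+t\,\Im z)$ gives $|Q(z)|\leqslant(1+\sqrt2)^d$ on the polydisc of radius $\delta/2$, and Cauchy's estimate applies. Take $\delta=m^{-C_1}$, where $C_1$ is a large constant. By Proposition~\ref{prop:decay}, some $y\in[-\delta,\delta]^p$ satisfies
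\begin{equation}\label{eq:Jy}
|\mathcal{J}(y)|\geqslant(\delta/5)^{p^2}B_p\prod_{j<p}B_j^2\geqslant\exp\Big(-\frac{(2\kappa+o(1))k^{s+1}}{s+1}\Big)\,.
\end{equation}

\emph{Step 2: smoothing the atoms.} Let $\psi_i$ be the function $(1-t^2)_+^{\beta+1}$, transported affinely from $[-1,1]$ to $I_{v_i}$. There is a polynomial $q_i$ of degree at most $m$ such that $u_i=\psi_iq_i$ satisfies
\[
\int q\,u_i\,\rmd\pi_0=\omega_i\,q(v_i)\qquad\text{for all polynomials $q$ of degree at most $m$.}
\]
By Markov's inequality for polynomials, $|q_i|$ exceeds half of its maximum over $I_{v_i}$ on a subinterval of length $cm^{-2}$. Since $f_0\geqslant\omega_i$ on $I_{v_i}$,
\[
\omega_im^{-C}\max_{I_{v_i}}q_i^2\leqslant\int q_i^2\psi_i\,\rmd\pi_0=\omega_iq_i(v_i)\,.
\]
So $\max_{I_{v_i}}|q_i|\leqslant m^C$, and Markov's inequality gives $\|u_i\|_{C^\beta}\leqslant m^C$. Here $C$ does not depend on $C_1$.

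In each variable, with the others real, the integrand defining $t_j$ is holomorphic and bounded by $1$ on the strip $|\Im x|\leqslant1$. On $I_{v_i}$, it is therefore within $C\rme^{-cm}$ of a polynomial of degree $m$. Replace every $\omega_i\delta_{v_i}$ by $u_i\pi_0$, one integration variable at a time. If $C_1$ is large, the entries of the matrix defining $\mathcal{J}(y)$ are bounded by $m^C4^p$ and change by at most $m^C4^p\rme^{-cm}$. The determinant changes by at most $\rme^{-cm/2}$, so the final bound in \eqref{eq:Jy} still holds.

\emph{Step 3: normalization.} Put $Z=1+\sum_iy_i\omega_i$ and $1+h=(1+\sum_iy_iu_i)/Z$. For $C_1$ large, $Z\in[1/2,2]$ and $h\in\cB$. By homogeneity, evaluating the derivatives at $\pi_h$ instead of $Z\pi_h$ divides the determinant by $Z^{p(p-1)}$.

For $i\geqslant2$, replace the direction $u_i$ by $u_i-(\omega_i/\omega_1)u_1\in m^C\cB$. This leaves the determinant unchanged. Since $t_1$ is half the total mass, its derivatives become $(\omega_1/2,0,\dots,0)$. After rescaling, we obtain $u_1',\dots,u_k'\in\cB$ for which $|\det[\partial_{u_i'}t_{2j+1}(\pi_h)]_{i,j\leqslant k}|$ satisfies the final bound in \eqref{eq:Jy}.

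By \eqref{eq:H}, $P_h(1^{2j})$ equals $2t_{2j+1}/(2j+1)$ plus a polynomial in $t_3,t_5,\dots,t_{2j-1}$. The same lower bound therefore holds for $|\det[\partial_{u_i'}P_h(1^{2j})]_{i,j\leqslant k}|$. By Lemma~\ref{lem:fisher} and \eqref{eq:ratio}, this last quantity is at most $(Cm)^kJ_k+\rme^{-cm}$.
\end{proof}

\subsection{An almost flat submodel}
Fix $\eta\in(0,1/4)$. Apply Lemma~\ref{lem:vol} with $x=1-2\eta$ and $x=1-\eta$. Between the two corresponding integers, the mean of $\log(J_k/J_{k-1})$ is at least $-((1-\eta)^s/2+o(1))\log n$. So there is an integer $k$ with
\[
(1-2\eta)D\leqslant k\leqslant D\,,\qquad J_k/J_{k-1}\geqslant n^{-(1-\eta)/2}\,.
\]
Choose $h_*,u_1,\dots,u_k\in\cB$ such that $\Omega(h)=\sfM_hu_1\wedge\dots\wedge\sfM_hu_k$ satisfies $\|\Omega(h_*)\|\geqslant J_k/2$.

The map $\Omega$ is a polynomial of degree at most $d=m^2$, and $\cB$ is convex and symmetric. Chebyshev's growth inequality on lines through the origin gives $\|\Omega\|\leqslant3J_k$ on $(1+d^{-2})\cB$. In the same way, every exterior product of $k-1$ of the vectors $\sfM_hu_i$ has norm at most $3J_{k-1}$ on this set. For $u\in\cB$, Markov's inequality then bounds the derivative of $t\mapsto\Omega(h_*+tu)$ on $[-d^{-2},d^{-2}]$ by $3d^4J_k$. Writing $h_y=h_*+\sum_iy_iu_i$, we get
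\[
\|\Omega(h_y)-\Omega(h_*)\|\leqslant3J_k/m\qquad\text{whenever }\|y\|_1\leqslant m^{-9}\,.
\]

Let $\mathsf{p}$ be the orthogonal projection on $E=\mathrm{span}(\sfM_{h_*}u_i)_{i\leqslant k}$. Take $\|y\|_1\leqslant m^{-9}$, $a\in\R^k$ and $u=\sum_ia_iu_i$. The cosine of the angle between $\Omega(h_y)$ and $\Omega(h_*)$ is $1-o(1)$. It is the product of the cosines of the principal angles between the corresponding subspaces, so
\[
\|\mathsf{p}\,\sfM_{h_y}u\|=(1-o(1))\|\sfM_{h_y}u\|\,.
\]
Taking the exterior product of $\sfM_{h_y}u$ with all the $\sfM_{h_y}u_l$, $l\neq i$, also gives
\[
|a_i|J_k/3\leqslant3J_{k-1}\|\sfM_{h_y}u\|\,.
\]
Together with \eqref{eq:Mg}, these bounds show that the derivative of $\Theta(y)=\mathsf{p}(g_{h_y}-g_{h_*})$ satisfies
\begin{equation}\label{eq:DTheta}
\|\Theta'(y)a\|=(1+o(1))\|\partial_ug_{h_y}\|\geqslant n^{-1/2+\eta/3}\|a\|_1\,.
\end{equation}

Identify $E$ with Euclidean $\R^k$. For $\|\theta\|<n^{-1/2+\eta/4}$, solve $\dot y=\Theta'(y)^{-1}\theta$ starting from $0$. By \eqref{eq:DTheta}, $\|\dot y\|_1\leqslant n^{-\eta/12}$, so the solution stays in $\{\|y\|_1<m^{-9}\}$ until time $1$. Its value at time $1$ depends smoothly on $\theta$. It defines $h(\theta)\in2\cB$ with
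\[
\mathsf{p}(g_{h(\theta)}-g_{h_*})=\theta\,,\qquad\partial_{\theta_j}h(\theta)\in n\cB\,,\qquad\|\partial_{\theta_j}g_{h(\theta)}\|=1+o(1)\,.
\]
By Lemma~\ref{lem:fisher}, the Fisher information of $X_{1:n}$ for each coordinate $\theta_j$ is at most $(1+o(1))n$.

Let $T=4/\sqrt{\eta n}$. Draw the $\theta_j$ independently from the density $T^{-1}\cos^2(\varpi t/(2T))$ on $[-T,T]$, whose Fisher information is $\varpi^2\eta n/16$. The van Trees inequality \cite{GL} bounds the Bayes quadratic risk for $\theta_j$ from below by the inverse of the sum of these two informations. Summing over $j$, every possibly randomized estimator satisfies
\[
\E\|\hat\theta-\theta\|^2\geqslant\frac{k}{(1+\eta)n}\geqslant(1-3\eta)\frac Dn\,.
\]

\subsection{Reduction to the submodel}
\paragraph{Estimators with memory $m$}
Let $\hat g:\{0,1\}^m\to[0,1]$ be a possibly randomized estimator. Project each $\hat g(w)$ on the smallest closed interval containing $\{g_h(w):h\in2\cB\}$. This does not increase $R^m_{h(\theta)}(\hat g)$, and the interval has length $O(1/m)$. Then let $\hat\theta$ be the projection of $\mathsf{p}(\hat g-g_{h_*})$ on $[-T,T]^k$. By \eqref{eq:quad},
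\[
R^m_{h(\theta)}(\hat g)\geqslant(1/2-o(1))\|\hat\theta-\theta\|^2\,.
\]
As $\|\hat\theta-\theta\|^2\leqslant4T^2D$, we conclude that
\begin{equation}\label{eq:bayes}
\E\left[\min\Big(R^m_{h(\theta)}(\hat g),\frac{32D}{\eta n}\Big)\right]\geqslant(1-3\eta-o(1))\frac D{2n}\,.
\end{equation}

\paragraph{Estimators of $\ps$ and posteriors}
Apply \eqref{eq:bayes} to $\hat g=g_{\hat\pi}$. If $\lambda_1(\hat\pi)\geqslant c_0^{3/2}$, then \eqref{eq:Rm} allows $R^m$ to be replaced by $R$. Otherwise $t_3(\hat\pi)\leqslant c_0^3/2$, whereas $t_3(\pi_h)\geqslant c_0^3$, so $P_h(11)-P_{\hat\pi}(11)\geqslant c_0^3/3$. The variables $X_{3i+1}X_{3i+2}$ are i.i.d. under both laws. Data processing and Pinsker's inequality then give $R_{\pi_h}(\hat\pi)\geqslant c$, so the truncated loss takes its maximal value.

This proves the first claim, after renaming $\eta$. To get \eqref{eq:noconc}, take $\eta<1-2\bar c$ and let $\hat\pi$ be a draw from the posterior.

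\paragraph{Predictors}
By Lemma~\ref{lem:forget}, we may assume that $\hat p\in[c_0,1-c_0]$. We may then replace $g_h(X_{1:n})$ by $g_h(Y_{n+1})$ in the risk, at a cost $O(\rme^{-cm})$.

Write $Z=X_{1:n-m-1}$, and let $Z'$ consist of its last $m$ letters. The event $(1-c_0/2)^{N(Z')}\leqslant1/n$ has probability at least $1-\rme^{-cm}$. On this event, Lemma~\ref{lem:forget} and \eqref{eq:ratio} give, for $x\in\{0,1\}$ and $|w|=m$,
\[
\frac{P_h(Zxw)}{P_h(Z)}=(1+o(1))\frac{P_0(Z'xw)}{P_0(Z')}=(1+o(1))P_h(w)\,q(x|Z',w)\,,
\]
where $q(x|Z',w)=P_0(Z'xw)/(P_0(Z')P_0(w))$. By one-dependence, $q(\cdot|Z',w)$ is a probability, and it does not depend on $h$. Set $\hat g(w)=\sum_xq(x|Z',w)\hat p(Zxw)$. By convexity of $\kl$, the risk of $\hat p$ at $\pi_h$ is at least
\[
(1-o(1))\E_h[R^m_h(\hat g)]-O(\rme^{-cm})\,.
\]
The bound on $\mathcal{P}_n(\Pi)$ follows from \eqref{eq:bayes}.

\section{Proof of Theorem~\ref{th:upper}}\label{sec:upper}
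Fix $\eta\in(0,1)$. Let $\delta_n=m^2/\sqrt n$ and, for $\tp\in\Pi$,
\[
\cN(\tp)=\Big\{\pi\in\Pi:\ \max_{k\leqslant m}|P_\pi(1^k)-P_{\tp}(1^k)|\leqslant\delta_n\Big\}\,.
\]

\subsection{Local linear approximation}
\begin{lemma}\label{lem:lin}
For every $\tp\in\Pi$, there is a linear space $E_{\tp}$ of functions on $\{0,1\}^m$, of dimension at most $(1+2\eta)D+1$, such that every $\pi\in\cN(\tp)$ satisfies
\[
\max_{|w|\leqslant m+1}\left|\frac{P_\pi(w)}{P_{\tp}(w)}-1\right|\leqslant n^{-1/2+o(1)}\,,\qquad
\inf_{f\in E_{\tp}}\|g_\pi-g_{\tp}-f\|_\infty\leqslant n^{-1/2}\,.
\]
\end{lemma}
\begin{proof}
Write $\Delta,\lambda_1$ for the objects attached to $\pi$, and $\tD,\tilde\lambda_1$ for those attached to $\tp$. Define
\[
W(z)=\Delta(z)\tD(-z)-\Delta(-z)\tD(z)\,,\qquad F(z)=\tD(-z)/\Delta(-z)\,.
\]
Then $W$ is odd and entire, and
\[
\gamma(z):=\frac{H_\pi(z)}{H_{\tp}(z)}-1=\frac{W(z)F(z)}{\tD(z)\tD(-z)}\,.
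\]
We approximate $W$ and $F$ by polynomials.

\emph{The function $W$.} We have $W(z)=(H_\pi-H_{\tp})(z)\Delta(-z)\tD(-z)$ and $\Delta(1)\tD(1)\leqslant\rme$. So $|W_k|\leqslant\rme\,\delta_n$ for $k\leqslant m$. For $k\geqslant2D$, Proposition~\ref{prop:decay} and convexity give
\[
|W_k|\leqslant\rme^{-(2\kappa-o(1))(k/2)^s}\leqslant n^{-(1/2-o(1))k/(2D)}\,.
\]
Let $W^\circ$ be the Taylor polynomial of $W$ of degree $\lfloor2(1+\eta)D\rfloor$. Since $C^D=n^{o(1)}$,
\begin{equation}\label{eq:W}
|W|_{\tp}\leqslant n^{-1/2+o(1)}\,,\qquad|W-W^\circ|_{\tp}\leqslant n^{-(1+\eta)/2+o(1)}\,.
\end{equation}
Set $\epsilon=\eta^{s-1}/20$ and $\rho=n^{\epsilon/D}$, which tends to infinity. The same coefficient bounds, and Proposition~\ref{prop:decay}, give
\begin{equation}\label{eq:rho}
\sup_{|z|\leqslant\rho}|W(z)|\leqslant n^{-1/3}\,,\qquad
\tD(\rho)\leqslant C\sum_{k\geqslant0}n^{\epsilon k/D-(k/D)^s/8}\leqslant n^{\epsilon\eta+o(1)}\,.
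\end{equation}
For the last inequality, note that the exponent is at most $-\epsilon k/D$ when $k\geqslant\eta D$.

\emph{The denominators.} If $\lambda_1>\tilde\lambda_1$, evaluate $W$ at $1/\lambda_1$. By \eqref{eq:Dlow} and \eqref{eq:rho},
\[
n^{-1/3}\geqslant\Delta(1/\lambda_1)\tD(-1/\lambda_1)\geqslant(1-\tilde\lambda_1/\lambda_1)^{1/(2c_0)}\,.
\]
In all cases, therefore, $\lambda_1\leqslant(1+n^{-c})\tilde\lambda_1$. Put $r=(1-1/(2m))/\tilde\lambda_1$. By \eqref{eq:Dlow} again, both $|\Delta|$ and $|\tD|$ lie in $[m^{-C},C]$ on the disc $|z|\leqslant r$.

\emph{The function $F$.} This function may have poles inside the disc $|z|<\rho$, and we avoid them by a reflection. Split that disc into two domains: the part where $\Re z<0$ or $|z|<r$, and the interior of the rest. Define $F^\sharp(z)=F(z)$ on the first domain and $F^\sharp(z)=F(-z)$ on the second. Since $|\Delta(z)|\geqslant1$ for $\Re z\geqslant0$, each piece is holomorphic near the closure of its domain. On the circle $|z|=\rho$, $F^\sharp$ is even and bounded by $\tD(\rho)$. On the interface between the domains, its jump is
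\[
|F(z)-F(-z)|=\frac{|W(z)|}{|\Delta(z)\Delta(-z)|}\leqslant m^Cn^{-1/3}\,.
\]
Add Cauchy's formulas for the two domains. For $|z|\leqslant(1-1/m)/\tilde\lambda_1$, the integral of $|\zeta-z|^{-1}$ along the interface is at most $Cm$, so
\[
F(z)=\frac1{2\varpi\mathrm{i}}\oint_{|\zeta|=\rho}\frac{F^\sharp(\zeta)}{\zeta-z}\,\rmd\zeta+O(m^Cn^{-1/3})\,.
\]
The integral term is an even function of $z$. Its $k$-th Taylor coefficient is real and bounded by $\tD(\rho)\rho^{-k}$. Let $F^\circ$ be its Taylor polynomial of degree $\lfloor2\eta D\rfloor$. By \eqref{eq:rho},
\[
|F-F^\circ|_{\tp}\leqslant n^{-\epsilon\eta+o(1)}\,.
\]

Combining this with \eqref{eq:W} and the bounds on the denominators gives
\[
|\gamma|_{\tp}\leqslant n^{-1/2+o(1)}\,,\qquad
\left|\gamma-\frac{W^\circ F^\circ}{\tD(z)\tD(-z)}\right|_{\tp}\leqslant n^{-1/2-\epsilon\eta+o(1)}\,.
\]
Let $E_{\tp}$ consist of the functions $\cT_{\tp}\big(Q(z)/(\tD(z)\tD(-z))\big)$, where $Q$ is a real odd polynomial of degree at most $2(1+2\eta)D$. The product $W^\circ F^\circ$ is such a polynomial, so Lemma~\ref{lem:pert} gives both claims.
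\end{proof}

\subsection{A one-step estimator}
The construction follows Le Cam's scheme of a pilot estimate and a linear correction.
\begin{lemma}\label{lem:est}
There are estimators $\tp\in\Pi$ and $\hat g$, computed from $X_{1:n-m-1}$, such that $\|\hat g-g_{\tp}\|_\infty\leqslant n^{-1/4}$ and, for all $\pi\in\Pi$,
\[
\bP_\pi(\pi\notin\cN(\tp))\leqslant n^{-2}\,,\qquad
\E_\pi\big[\one_{\pi\in\cN(\tp)}\|\hat g-g_\pi\|^2_{\tp}\big]\leqslant(1+2\eta+o(1))\frac Dn\,.
\]
\end{lemma}
\begin{proof}
Let $n_0=\lfloor n/\log n\rfloor$, and compute the frequencies of the words $1^k$, $k\leqslant m$, in $X_{1:n_0}$. Split each count into $m+1$ sums of i.i.d. terms. By Hoeffding's inequality, all frequencies are within $\delta_n/2$ of their means with probability at least $1-n^{-2}$. Choose $\tp\in\Pi$ whose probabilities $P_{\tp}(1^k)$ are all within $\delta_n/2$ of these frequencies, or any element of $\Pi$ if there is none. This gives the first bound.

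The observations from time $n_0+2$ onwards are independent of $\tp$. We may thus treat $\tp$ as fixed, with $\pi\in\cN(\tp)$. Let $(\psi_j)$ be an orthonormal basis of $E_{\tp}$ for $\|\cdot\|_{\tp}$, and put $\varphi_j=\psi_j/(g_{\tp}(1-g_{\tp}))$. With $\mathcal{I}=\{n_0+m+2,\dots,n-m-1\}$, define
\[
a_j=\langle g_\pi-g_{\tp},\psi_j\rangle_{\tp}\,,\qquad
\hat a_j=\frac1{|\mathcal{I}|}\sum_{i\in\mathcal{I}}\big(X_i-g_{\tp}(Y_i)\big)\varphi_j(Y_i)\,.
\]
By Lemma~\ref{lem:lin}, $\E_\pi[\varphi_j(Y_i)^2]\leqslant C$. Let $G_i=g_\pi(X_{n_0+2:i-1})$, and split $\hat a_j$ into three averages according to
\[
X_i-g_{\tp}(Y_i)=(X_i-G_i)+(G_i-g_\pi(Y_i))+(g_\pi-g_{\tp})(Y_i)\,.
\]
\begin{enumerate}
\item[(i)] The first is an average of martingale increments. Each has second moment at most $\E_\pi[(X_i-g_\pi(Y_i))^2\varphi_j(Y_i)^2]=1+o(1)$. The average thus has second moment at most $(1+o(1))/n$.
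\item[(ii)] By Lemma~\ref{lem:forget}, the event $\mathcal{G}=\{\max_i|G_i-g_\pi(Y_i)|\leqslant1/n\}$ has probability at least $1-n^{-2}$. Restricted to $\mathcal{G}$, the second average has second moment $O(n^{-2})$.
\item[(iii)] By Lemma~\ref{lem:lin}, the third average has mean $a_j+O(n^{-1+o(1)})$. Its terms are $m$-dependent and have second moment at most $n^{-1+o(1)}$, so its variance is at most $n^{-2+o(1)}$.
\end{enumerate}
Hence $\E_\pi[\one_{\mathcal{G}}(\hat a_j-a_j)^2]\leqslant(1+o(1))/n$.

Define $\hat g$ by clipping $\sum_j\hat a_j\psi_j$ to $[-n^{-1/4},n^{-1/4}]$ and adding $g_{\tp}$. Since $g_\pi-g_{\tp}$ takes its values in this interval, clipping does not increase the error. By Lemma~\ref{lem:lin},
\[
\|\hat g-g_\pi\|_{\tp}^2\leqslant\sum_j(\hat a_j-a_j)^2+C/n\,.
\]
The left side is also bounded by a constant, which handles $\mathcal{G}^c$. Taking expectations proves the second bound.
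\end{proof}

\subsection{Prediction and posterior risks}
Take $\hat p=\hat g(Y_{n+1})$. The word $Y_{n+1}$ is independent of $\hat g$, and $\hat g$ takes values in $[c_0/2,1-c_0/2]$. By Lemma~\ref{lem:forget}, the risk of $\hat p$ at $\pi$ is $\E_\pi[R^m_\pi(\hat g)]+O(\rme^{-cm})$. By \eqref{eq:quad} and Lemma~\ref{lem:est}, this is at most $(1+2\eta+o(1))D/(2n)$.

We now construct the prior. The vectors $(\log P_\pi(w))_{|w|\leqslant n}$, $\pi\in\Pi$, form a bounded set in a finite-dimensional space. Choose a finite set $\Pi_n\subset\Pi$ whose vectors form an $n^{-2}$-net for the supremum norm. For a prior $\mu$ on $\Pi_n$, put
\[
\Psi(\mu,\pi)=\E_\pi\left[\int R_\pi(\pi')\,\mu(\rmd\pi'|X_{1:n})\right].
\]

Draw $\pi$ from $\mu$, then $X_{1:n}$ from $\bP_\pi$, and then $\pi'$ from the posterior. Given $X_{1:n}$, the distributions $\pi$ and $\pi'$ are i.i.d. So are the functions
\[
f=\one_{\pi\in\cN(\tp)}(g_\pi-\hat g)\,,\qquad f'=\one_{\pi'\in\cN(\tp)}(g_{\pi'}-\hat g)\,,
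\]
and therefore $\E\|f-f'\|_{\tp}^2\leqslant2\E\|f\|_{\tp}^2$. Both $\pi$ and $\pi'$ belong to $\cN(\tp)$ with probability at least $1-2n^{-2}$, and the risk is bounded on $\Pi\times\Pi$. By \eqref{eq:Rm}, \eqref{eq:quad} and Lemma~\ref{lem:est}, uniformly in $\mu$,
\begin{equation}\label{eq:diag}
\int\Psi(\mu,\pi)\,\mu(\rmd\pi)=\E[R_\pi(\pi')]\leqslant(1+2\eta+o(1))\frac Dn\,.
\end{equation}

Ky Fan's inequality \cite{Fan} states that $\min_x\max_y\Gamma(x,y)\leqslant\max_x\Gamma(x,x)$ whenever $x,y$ range over a compact convex set and $\Gamma$ is continuous and concave in $y$. Apply it on the simplex of priors on $\Pi_n$, with $\Gamma(\mu,\mu')=\int\Psi(\mu,\pi)\mu'(\rmd\pi)$. It provides a prior $\mu_n$ for which $\max_{\pi\in\Pi_n}\Psi(\mu_n,\pi)$ satisfies the bound in \eqref{eq:diag}. By \eqref{eq:Rm}, replacing $\pi\in\Pi$ with its neighbour in $\Pi_n$ changes $\Psi(\mu_n,\pi)$ by $O(n^{-2})$. The bound thus holds on all of $\Pi$. Since $\eta$ is arbitrary, Theorem~\ref{th:upper} follows.

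\end{document}
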